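# PATHWISE EQUIVALENCE AND GAMMA LIMIT THEOREMS FOR STOCHASTIC OPTIMIZATION ALGORITHMS USING INFINITESIMAL PERTURBATION ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single-run Robbins–Monro algorithm driven by perturbation analysis (PARMSR) for a $GI/GI/1$ queue with one decision parameter. Tang, L'Ecuyer and Chen proved that, with optimal step sizes, it has the same asymptotic normal law whether it is updated every $L$ customers or every busy period. We compare the trajectories themselves, with all rules driven by the same random numbers. Under Lipschitz and moment conditions, and a Hölder condition of order greater than $1/2$ on the interarrival distribution, all fixed-length rules satisfy the central limit theorem with the same Gaussian variable, and we bound the distance between them. Suppose also that the model is smooth, the interarrival density is bounded and continuous, and the step sizes are optimal. Then the gaps between the rules after $N$ customers, the busy-period rule included, converge after multiplication by $N/\log N$ to independent, possibly degenerate, gamma variables with explicit parameters. For an $M/G/1$ queue with a scale parameter and linear delay cost, every fixed-length rule ends above the busy-period rule with probability tending to one.

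**Key words.** perturbation analysis, stochastic approximation, queueing theory, central limit theorems, common random numbers, squared Bessel process

**AMS subject classifications.** 62L20, 60F05, 60J60, 60K25

## 1 Introduction

Infinitesimal perturbation analysis (IPA) extracts derivative estimates from one trajectory of a discrete event system. Feeding them to a Robbins–Monro recursion while the system keeps running gives the PARMSR algorithm [19]. Its user must decide how often to move the parameter. The usual rules update after every $L$ customers or after every busy period (BP) [6, 11, 15].

Chong and Ramadge [6] asked how these rules compare. Tang, L'Ecuyer and Chen [21] answered with central limit theorems for the $GI/GI/1$ queue. Let $\theta^A(N)$ be the parameter produced by rule $A$ after $N$ customers, and let $\theta^0$ be the optimizer. With optimal step sizes, $\sqrt N(\theta^A(N)-\theta^0)$ has a normal limit that does not depend on $A$. This concerns marginal laws. It does not say whether two rules give nearly the same output on the same data, nor what distinguishes them.

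We settle both questions. Theorem 2.1 shows, under weaker conditions than those used in [21], that any two fixed-length rules stay within $o(\sqrt{a_N})$ of each other in mean, where $a_N$ is the step size, and it gives a rate. Theorems 3.1 and 4.1 assume additional smoothness and optimal step sizes. They attach a constant $\gamma_A$ to each rule and show that, when $\gamma_A>\gamma_{A'}$,

$$\frac{M^2N}{\log N}\big(\theta^A(N)-\theta^{A'}(N)\big)\xrightarrow{d}\text{Gamma}\Big(\text{shape }\frac{2(\gamma_A-\gamma_{A'})}{c},\ \text{scale }\frac c2\Big).\tag{1.1}$$

Here $M$ is the curvature of the objective, and $c$, taken positive in (1.1), is a constant of the queue. So the two outputs differ by exactly the order $\log N/N$, and the sign of the difference is asymptotically deterministic.

The gamma law comes from changes in the order of events. If two parameters differ by $h$, a BP ends under one and continues under the other at a rate proportional to $h$. The difference of the IPA estimates therefore has variance of order $h$, rather than $h^2$. On the time scale $\log N$, the gap between two runs becomes a square-root diffusion. Comparing each run with its linearization at $\theta^0$ is too coarse to see this, since our estimate for that error is only $O(N^{-3/4})$.

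The results of [21] have a counterpart for averaged iterates [22]. Central limit theorems for Markovian noise are given in [3, 9], and convergence rates and inference for queueing models in [5, 16]. Rates of Gaussian approximation for parameter-independent chains appear in [4, 24], and [24] exhibits a logarithmic bias at the critical gain. These works describe one run at a time. Differences of coupled runs occur in multilevel stochastic approximation [10], where the limits are Gaussian. We know of no earlier result of the form (1.1).

Several of our tools are borrowed. Domination by the slowest queue and estimates of the probability of an order change are used in [20, 21]. The Poisson equation decomposition is classical [2], and its parameter derivative is known to govern the bias [1, 14]. Logarithmic averaging of iterates is studied in [17]. Gamma limits are familiar for critical branching processes with immigration [23], and the independence of our gaps reflects the additivity of flows of such processes [7].

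Section 2 describes the model and proves pathwise equivalence. Section 3 gives the gamma limit for fixed-length rules, and Section 4 adds the BP rule. Section 5 concludes. Most proofs are deferred to the appendix.

## 2 The PARMSR Algorithm Updated After Every $L$ Customers in a $GI/GI/1$ Queue

Let $(u_j)$ and $(v_j)$ be independent i.i.d. sequences. The variable $v_j$ is the time between arrivals $j$ and $j+1$. Under the parameter $\theta\in\Theta=[\theta_-,\theta_+]$, customer $j$ requires service $x_j(\theta)=F^{-1}(\theta,u_j)$. If that customer uses the parameter $\vartheta_j$, its waiting time, system time and IPA derivative satisfy $W_1=0$ and

$$T_j=W_j+x_j(\vartheta_j),\qquad W_{j+1}=(T_j-v_j)^+,\qquad D_j=D_{j-1}I_{[W_j>0]}+x_j'(\vartheta_j).$$

For a cost function $J(t,\theta)$, put

$$g_j=J_t(T_j,\vartheta_j)D_j+J_\theta(T_j,\vartheta_j).$$

We write $T_j(\theta)$, $D_j(\theta)$, $g_j(\theta)$ when the parameter is frozen at $\theta$. Let $\overline J(\theta)$ be the long-run average of $J(T_j(\theta),\theta)$, and let $f=\overline J'$.

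Given step sizes $(a_j)_{j\ge0}$, *rule $L$* starts from a fixed point of $\Theta$. It keeps the parameter constant between multiples of $L$ and sets

$$\theta^L(k+L)=\Pi\Big(\theta^L(k)-a_k\sum_{j=k+1}^{k+L}g_j\Big),\qquad k=0,L,2L,\dots\tag{2.1}$$

Here $\Pi$ is the projection on $\Theta$, and $\vartheta_j=\theta^L(j-1)$. This is the algorithm of [21, Section 3] with gains $La_{nL}$. Every gain sequence allowed there arises in this way, by linear interpolation of $1/a_j$. **All rules use the same inputs $(u_j,v_j)$.** Their initial parameters may differ.

We use the following conditions.

**(A1).** The sequence $a_j>0$ is nonincreasing, $a_j\to0$, and $a_{j+1}^{-1}-a_j^{-1}\to\alpha\in[0,\infty)$.

**(A2).** The function $f$ is Lipschitz and has a single zero $\theta^0$, which is interior to $\Theta$. Moreover, $f(\theta)=M(\theta-\theta^0)+O((\theta-\theta^0)^2)$ with $M>\alpha/2$.

**(A3).** There are $\mu_0,\mu_1,\mu_2\ge0$ such that each $h\in\{J_t,J_\theta\}$ satisfies $|h(t,\theta)|\le C(1+t)^{\mu_0}$ and, for $t'\le t$,
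$$|h(t,\theta)-h(t',\theta')|\le C(1+t)^{\mu_1}|t-t'|+C(1+t)^{\mu_2}|\theta-\theta'|.$$

**(A4).** For some $p\ge1$, $0\le x_j'(\theta)\le C(1+x_j(\theta))^p$. The Lipschitz constant $\Lambda_j$ of $x_j'$ satisfies $E\Lambda_1^3<\infty$.

**(A5).** For some $\mu\in(1/2,1]$, $P\{t\le v_1\le t+h\}\le Ch^\mu$ for all $t,h\ge0$.

**(A6).** $Ex_1(\theta_+)<Ev_1<\infty$ and $Ex_1(\theta_+)^\xi<\infty$, where $\xi=3(1+p+\mu_0)+\mu_1+\mu_2$.

For $J(t,\theta)=t+J_0(\theta)$ and a location or scale parameter, $\xi=6$. These conditions follow from those used in the proofs of Theorems 2.1 and 3.1 of [21]. (Condition (A7)(i) there is printed with a minimum, but the proof of Lemma 6.3 there uses the bound $1/2$, which forces $\mu>1/2$.) We drop its condition (A8), its requirement $a_n=O(n^{-\nu})$ with $\nu>2/3$, and its higher moments of $v_1$.

Let $\eta(\theta)$ be the number of customers in a BP of the frozen queue, and let $\overline\eta(\theta)=E\eta(\theta)$. Define

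$$\Gamma=\frac1{\overline\eta(\theta^0)}E\Big(\sum_{j\le\eta(\theta^0)}g_j(\theta^0)\Big)^2,\qquad r_N=\sum_{j=0}^Na_j^{1+\mu}\exp\Big(-M\sum_{i=j}^{N-1}a_i\Big).$$

Below, $\mathcal N$ is a standard normal variable.

**Theorem 2.1** *Assume (A1)–(A6), and fix $L,L'\ge1$. Then $r_N=o(\sqrt{a_N})$ and*

$$E|\theta^L(N)-\theta^{L'}(N)|\le Cr_N .\tag{2.2}$$

*Moreover,*

$$\frac{1}{\sqrt{a_N}}\big(\theta^L(N)-\theta^0,\ \theta^{L'}(N)-\theta^0\big)\xrightarrow{d}\sqrt{\frac{\Gamma}{2M-\alpha}}\ (\mathcal N,\mathcal N).\tag{2.3}$$

The marginals of (2.3) are Theorems 2.1 and 3.1 of [21]. Suppose that $\mu=1$ and $a_j=\overline aj^{-\nu}$ with $0<\nu\le1$. Then $r_N=O(a_N)$ if $\nu<1$ or $\overline aM>1$. For the optimal choice $a_j=1/(Mj)$, $r_N=O(\log N/N)$.

## 3 Gamma Limit Theorem for the Optimal Step Sizes

We now take $a_j=1/(Mj)$ for $j\ge1$, and $a_0=a_1$. Rule $L$ then has the gains $1/(Mn)$ recommended in [21, Corollary 3.1]. We add one condition, which implies (A5) with $\mu=1$.

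**(A7).** The variable $v_1$ has a bounded density $\psi$ that is continuous on $[0,\infty)$. The functions $J_t$, $J_\theta$ and $x_j'$ are continuously differentiable, and $f$ is twice continuously differentiable near $\theta^0$.

For $s=(w,d)\in[0,\infty)^2$, start the frozen queue from $W_1=w$ and $D_1=d+x_1'(\theta)$. Let $\eta$ be the first $j$ with $T_j\le v_j$, and set

$$H(\theta,s)=E\sum_{j\le\eta}\big(g_j(\theta)-f(\theta)\big).$$

By Lemma 6.4, $H'(s)=\partial_\theta H(\theta^0,s)$ exists. Let $S_j=(W_{j+1},D_jI_{[W_{j+1}>0]})$ be the state left by customer $j$. Write $E_\pi$ for expectation in the stationary queue with parameter $\theta^0$. Define

$$\gamma_L=\frac1L\sum_{l=0}^{L-1}E_\pi[g_0H'(S_l)],\qquad c=E_\pi[\psi(T_0)D_0^3]\cdot E\Big(\sum_{j\le\eta(\theta^0)}J_t(T_j(\theta^0),\theta^0)\Big)^2.\tag{3.1}$$

Both are finite. The constant $\gamma_L$ measures the effect of moving the parameter while the queue is busy. The constant $c$ measures the noise created by order changes.

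For $\delta\ge0$, let $\mathcal G(\delta)$ be the gamma law with shape $2\delta/c$ and scale $c/2$. When $c\delta=0$, it is the point mass at $\delta$.

**Theorem 3.1** *Assume (A2)–(A7) and $a_j=1/(Mj)$. Let $A_0,\dots,A_r$ be fixed-length rules, numbered so that $\gamma_{A_0}\le\dots\le\gamma_{A_r}$. Then*

$$\Big(\sqrt N(\theta^{A_0}(N)-\theta^0),\ \Big[\frac{M^2N}{\log N}\big(\theta^{A_i}(N)-\theta^{A_{i-1}}(N)\big)\Big]_{i=1}^r\Big)\xrightarrow{d}\Big(\frac{\sqrt\Gamma}{M}\mathcal N,\ Z_1,\dots,Z_r\Big),$$

*where $\mathcal N,Z_1,\dots,Z_r$ are independent and $Z_i$ has law $\mathcal G(\gamma_{A_i}-\gamma_{A_{i-1}})$.*

Thus the outputs of the rules are spaced like a gamma process read at the points $\gamma_A$. In particular, (2.2) has the exact order whenever $\gamma_L\ne\gamma_{L'}$.

## 4 Comparison with the PARMSR Algorithm Updated After Every Busy Period

*Rule $B$* uses the parameter $\theta_n$ throughout BP number $n+1$, and then sets

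$$\theta_{n+1}=\Pi\Big(\theta_n-b_n\sum_{j\in\text{BP }n+1}g_j\Big),\qquad b_n=\frac1{M\overline\eta(\theta^0)\max(n,1)}.$$

These are the optimal gains of [21, Corollary 4.1]. Let $n(N)$ be the number of BPs completed by the first $N$ customers, and put $\theta^B(N)=\theta_{n(N)}$. Lemma 6.4 shows that $\overline\eta$ is differentiable at $\theta^0$. Define

$$\gamma_B=-\Gamma\,\overline\eta'(\theta^0)/\overline\eta(\theta^0).$$

**Theorem 4.1** *Under the assumptions of Theorem 3.1, its conclusion remains true when $B$ is among the rules $A_0,\dots,A_r$.*

**Corollary 4.1** *Under the same assumptions, let $A$ and $A'$ be two rules with $\delta=\gamma_A-\gamma_{A'}>0$. Then $P\{\theta^A(N)>\theta^{A'}(N)\}\to1$, and*

$$\frac{N^{3/2}}{\log N}\big(\overline J(\theta^A(N))-\overline J(\theta^{A'}(N))\big)\xrightarrow{d}\frac{\sqrt\Gamma}{M^2}\,\mathcal NZ,$$

*where $Z\sim\mathcal G(\delta)$ is independent of $\mathcal N$. If $\Gamma>0$, each rule has the smaller cost with probability tending to $1/2$.*

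**Proof.** We have $Z>0$ a.s. The cost difference equals $(\theta^A(N)-\theta^{A'}(N))f(\widetilde\theta)$ for an intermediate point $\widetilde\theta$. Also $\sqrt Nf(\widetilde\theta)=M\sqrt N(\theta^{A'}(N)-\theta^0)+o_P(1)$. Apply Theorems 3.1 and 4.1. □

**Example.** Take Poisson arrivals of rate $\lambda$ and $x_j(\theta)=\theta y_j$, where $y_1>0$ is nonconstant, $Ey_1=1$ and $Ey_1^6<\infty$. Let $0<\theta_-<\theta_+<1/\lambda$ and $J(t,\theta)=t+J_0(\theta)$, with $J_0$ three times continuously differentiable. Assume (A2). Then (A3)–(A7) hold. Put $\rho=\lambda\theta$.

Starting from the waiting time $w$, we have $E\eta=(1+\lambda w)/(1-\rho)$. Hence

$$E\sum_{j\le\eta}\sum_{i\le j}y_i=E\sum_{i\le\eta}y_i\Big(1+\frac{\lambda T_i}{1-\rho}\Big)=\frac\lambda{1-\rho}E\sum_{i\le\eta}W_i+\text{const}\cdot E\eta .$$

The function $\phi(w)=w+\lambda w^2/2$ satisfies $E\phi((t-v_1)^+)=\lambda t^2/2$. Dynkin's formula therefore gives $\phi(w)=(1-\rho)E\sum_{i\le\eta}W_i-\text{const}\cdot E\eta$. The condition $H(\theta,0,0)=0$ of Lemma 6.1 fixes the remaining constant, so

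$$H(\theta,w,d)=\frac{d(1+\lambda w)}{1-\rho}+\frac{\lambda\phi(w)}{(1-\rho)^2}.$$

Thus $H'$ is increasing in $w$ and $d$. Both $D_0$ and $H'(S_l)$ are nondecreasing in every $y_i$ and every $-v_i$, and their conditional means given $y_0$ are strictly increasing. Harris' correlation inequality, applied conditionally on $y_0$, yields
$$E_\pi[g_0H'(S_l)]=\operatorname{Cov}_\pi(D_0,H'(S_l))>0.$$

By (6.2) below, $g_0\in L^5$ and $H'(S_0)\in L^{5/2}$, so the mean ergodic theorem gives $\gamma_L\to0$. Also $\Gamma>0$, as one sees from the BPs with one customer. At $\theta=\theta^0$, with $\mathcal B$ the duration of a BP, we obtain

$$\gamma_B=-\frac{\lambda\Gamma}{1-\rho}<0<\gamma_L,\qquad c=\lambda(1-\rho)\theta^{-3}E\mathcal B^3\,E\eta^2>0.$$

So every rule $L$ ends above rule $B$ with probability tending to one. Since $\gamma_L>0$ and $\gamma_L\to0$, the constants $\gamma_L$ take infinitely many values.

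## 5 Conclusion

The insensitivity to the update rule found in [21] holds along sample paths. For smooth models and optimal step sizes, rules with different constants $\gamma_A$ separate at the order $\log N/N$. They are then asymptotically ordered, with independent gamma gaps, although neither of two such rules is more likely to achieve the lower cost.

We have not shown that (2.2) is sharp for other step sizes or for $\mu<1$. Rule $B$ is treated only with optimal gains and under (A7), which its marginal central limit theorem does not need. Vector parameters and networks remain open.

## 6 Appendix

Fix finitely many rules. For the rule $A$ under discussion, write $X(j)=\theta^A(j)-\theta^0$. The notation $O_1(y_N)$ means a random variable whose absolute mean is $O(y_N)$, and $o_1(y_N)$ is defined likewise. By (A5), ties $T_j=v_j$ have probability zero.

Let $\ell$ be a common multiple of the batch sizes. The *reference queue* is the queue frozen at $\theta_+$. Let $\mathcal R$ be the set of multiples $k\ge0$ of $\ell$ for which customer $k+1$ does not wait in that queue. These points cut the inputs into i.i.d. *cycles* $(k,k+\tau_k]$. By monotonicity, at each $k\in\mathcal R$ every run is empty and every rule has just been updated. Let $\mathcal F_n$ be generated by the cycles that start at points $k<n$.

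Number the customers of a generic cycle $1,\dots,\tau$. Put $q=1+p+\mu_0$ and

$$R_j=\sum_{i\le j}(1+x_i(\theta_+)),\qquad G_j=C_0R_j^q,\qquad R=R_\tau,\qquad G=G_\tau .$$

For $C_0$ large enough and any sequence of parameters,

$$1+T_j\le R_j,\quad D_j\le CR_j^p,\quad|g_j|+\sup|f|\le C_0R_j^{q-1},\quad\sum_{i\le j}(|g_i|+\sup|f|)\le G_j,\quad\tau^2\le G.\tag{6.1}$$

On $\{j\le\tau\}$, let $G^{(j)}$ be the value of $G$ when $v_j$ is replaced by $0$. Then $G\le G^{(j)}$, and $G^{(j)}$ does not involve $v_j$.

Let $k(j)<j$ be the start of the cycle containing customer $j$. For nonnegative functions $\varphi_l$ of that cycle, summation over the possible values of $k(j)$ gives

$$E\varphi_{j-k(j)}\le E\sum_{l\le\tau}\varphi_l .\tag{6.2}$$

Finally, with sums taken over the cycle starting at $k\in\mathcal R$, set

$$Y_k(\theta)=\sum_j(g_j(\theta)-f(\theta)),\qquad P_k=\sum_j(g_j-f(\vartheta_j))-Y_k(\theta^A(k)).$$

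**Lemma 6.1** *Assume (A3)–(A6).*

*(i) Start the reference queue with waiting time $w$, at any phase modulo $\ell$. The sum of $1+x_j(\theta_+)$ up to the next point of $\mathcal R$ has $L^\xi$ norm at most $C(1+w)$. In particular, $ER^\xi<\infty$ and $EG^3<\infty$. On $\{j\le\tau\}$, given $u_j$ and the earlier inputs, $G^{(j)}$ has conditional second moment at most $CG_j^2$.*

*(ii) $EY(\theta)=0$, $H(\theta,0,0)=0$ and $EY(\theta^0)^2=\Gamma E\tau$.*

**Proof.** (i) The queue first empties at the passage time over $w$ of a random walk with increments $v_j-x_j(\theta_+)$. These have positive mean and a negative part in $L^\xi$. The passage time over $1$ is therefore in $L^\xi$ [12, Theorem III.3.1]. By subadditivity, the passage time over $w$ has norm at most $C(1+w)$.

After that time, any $\ell$ consecutive one-customer BPs produce a point of $\mathcal R$. So the number of further BPs has a geometric tail. We conclude with the inequality $\|\sum_{i\le\nu}z_i\|_m\le C\|z_1\|_m\|\nu\|_m$, valid for i.i.d. $z_i$, a stopping time $\nu$ and $m\ge1$ [12, Theorem I.5.2]. For $G^{(j)}$, take $w\le R_j$.

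(ii) The renewal-reward theorem gives $\overline J(\theta)E\tau=E\sum_{j\le\tau}J(T_j(\theta),\theta)$, and $\tau$ does not depend on $\theta$. The sum is $G$-Lipschitz in $\theta$. At each $\theta$ it is a.s. differentiable, with derivative $\sum g_j(\theta)$. Dominated convergence gives $EY(\theta)=0$. A cycle consists of a stopping number of complete BPs of the frozen queue, so Wald's identities give the other two claims. □

By (6.1) and (6.2), $\sup_jE|g_j|^{q'}<\infty$ for $q'=(3q-1)/(q-1)>3$.

**Lemma 6.2** *Assume (A1)–(A6). Let $a$ be the step size of the first update in the cycle starting at $k\in\mathcal R$. There is a bounded function $\zeta$, with $\zeta(K)\to0$ as $K\to\infty$, such that for all $K\ge0$,*

$$E[|P_k|;G>K\mid\mathcal F_k]\le a^\mu\zeta(K),\qquad E[(Y(\theta)-Y(\theta'))^2;G>K]\le|\theta-\theta'|^\mu\zeta(K).\tag{6.3}$$

**Proof.** In each case we compare two queues over one cycle, whose parameters for customer $j$ differ by at most $h+aG_j$. In the first case $h=0$. In the second case $a=0$ and $h=|\theta-\theta'|$. The terms involving $f$ are bounded by $C\tau(h+aG)$ and satisfy the claims. It remains to treat $\Xi=\sum_j|g_j-\widetilde g_j|\le2G$, where tildes refer to the second queue.

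Lindley's recursion gives $|T_j-\widetilde T_j|\le CR_j^p(h+aG_j)$. Say that a *switch* occurs at $j$ if $v_j$ lies between $T_j$ and $\widetilde T_j$. If the cycle has no switch, (A3) and (A4) give $\Xi\le C\Lambda^*(h+aG)$, where

$$\Lambda^*=R^{1+2p+\mu_1}+R^{1+p+\mu_2}+R^{1+\mu_0}\sum_{j\le\tau}\Lambda_j .$$

The last sum is in $L^3$ by the inequality for stopped sums. Hence $E[G\Lambda^*]<\infty$ by (A6) and Hölder's inequality. This handles the cycles without a switch, since $\Xi\le Ca\,G\Lambda^*$ in the first case and $\Xi^2\le Ch\,G\Lambda^*$ in the second.

For $m=1,2$, integrating over $v_j$ with (A5) gives

$$E[G^m;G>K,\text{ first switch at }j]\le C\,E\big[I_{[j\le\tau]}R_j^p(h+aG_j)^\mu(G^{(j)})^mI_{[G^{(j)}>K]}\big].$$

Take $m=1$ in the first case and $m=2$ in the second, and sum over $j$. By Lemma 6.1, the sum for $K=0$ is at most $a^\mu$, respectively $h^\mu$, times $CE[R^{1+p}G^2]\le CEG^3$. Dominated convergence supplies $\zeta$. □

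Put $t_k=\sum_{j<k}a_j$. Condition (A1) implies $t_k\to\infty$ and $a_k\le Ca_j(1+j-k)$ for $k\le j$. If $m\ge0$ and $\beta>m\alpha$, consecutive terms of $a_j^me^{\beta t_j}$ have ratio $1+(\beta-m\alpha+o(1))a_j$. The Stolz–Cesàro theorem then gives

$$\sum_{j\le N}a_j^{1+m}e^{\beta t_j}\sim\frac{a_N^me^{\beta t_N}}{\beta-m\alpha}.\tag{6.4}$$

**Lemma 6.3** *Under (A1)–(A6), rule $L$ satisfies $E|X(j)|^3\le Ca_j^{3/2}$. The correction $\epsilon_k$ made by the projection in (2.1) satisfies $E|\epsilon_k|\le Ca_k^{2+\varepsilon}$ for some $\varepsilon>0$.*

**Proof.** Choose $3\alpha/2<\beta<\beta''<\beta'<3M$. Let $\Psi(x)=|x|^3e^{\kappa x^2}$ for $|x|\le\theta_+-\theta_-$, and extend $\Psi$ with constant second derivative. The ratio $f(\theta^0+x)/x$ is positive and tends to $M$ at $0$. So for large $\kappa$ we have $\Psi'(x)f(\theta^0+x)\ge\beta'\Psi(x)$ whenever $\theta^0+x\in\Theta$. Projection does not increase $\Psi$.

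Consider a cycle starting at $k$, with $X(k)=x$ and $a=a_k$. Within the cycle, $|X-x|\le aG$, and the steps differ from $a$ by at most $Ca^2\tau$. Taylor's formula, applied at each update, gives

$$\Psi(X(k+\tau))\le\Psi(x)-a\Psi'(x)\sum_jg_j+C(|x|a^2G^2+a^3G^3).$$

By Lemmas 6.1 and 6.2, $E\sum_jg_j=f(\theta^0+x)E\tau+O(a^\mu)$. Young's inequality and $\mu>1/2$ yield

$$E\Psi(X(k+\tau))\le(1-\beta''aE\tau)\Psi(x)+Ca^{5/2}.\tag{6.5}$$

Let $\pi_k=e^{\beta t_k}$. On $\{a\tau\le1\}$ we have $\pi_{k+\tau}\le\pi_k(1+\beta a\tau+Ca^2\tau^2)$. Also $\Psi(X(k+\tau))\le(1+\varepsilon)\Psi(x)+C_\varepsilon(aG)^{3/2}$ for every $\varepsilon>0$. Together with (6.5), these give

$$E[\pi_{k+\tau}\Psi(X(k+\tau));a\tau\le1]\le\pi_k(\Psi(x)+Ca^{5/2}),$$

first for large $k$, and then for all $k$ after enlarging $C$.

A cycle with $a_k\tau>1$ that ends at $i$ satisfies $1/a_i\le C\tau$. The probability that such a cycle ends at $i$ is therefore at most $P\{C\tau\ge1/a_i\}\le Ca_i^{5/2}$. Now take expectations in

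$$\pi_n\Psi(X(n))I_{[n\in\mathcal R]}-\Psi(X(0))=\sum_{k\in\mathcal R,\,k<n}\big[\pi_{k+\tau_k}\Psi(X(k+\tau_k))I_{[k+\tau_k\le n]}-\pi_k\Psi(X(k))\big].$$

By (6.4), $E[|X(n)|^3;n\in\mathcal R]\le Ca_n^{3/2}$.

For general $j$ and $k=k(j)$, boundedness of $\Theta$ gives $|X(j)|^3\le C|X(k)|^3+C(a_kG)^{3/2}$. Summing over the values of $k$, we get $E|X(j)|^3\le Ca_j^{3/2}E[\tau^{5/2}G^{3/2}]$, and the last expectation is finite.

Finally, let $\widehat g$ be the sum of $|g_j|$ over the batch, and let $2d_0$ be the distance from $\theta^0$ to the boundary of $\Theta$. Then
$$|\epsilon_k|\le a_k\widehat g\,\big(I_{[|X(k)|>d_0]}+I_{[a_k\widehat g>d_0]}\big).$$
Apply Hölder's inequality with $q'>3$. □

**Proof of Theorem 2.1.** Choose $m\in(1/2,\mu]$ with $m\alpha<M$. Then (6.4) gives $r_N=O(a_N^m)=o(\sqrt{a_N})$.

Put $e_k=e^{Mt_k}$, $\omega_k=a_ke_k$ and $Q_N=e_Nr_N=\sum_{j\le N}a_j^{1+\mu}e_j$. We have $\omega_N\le CQ_N$ and $|\omega_{i+1}-\omega_i|\le Ca_i\omega_i$. Thus, for $k\le j$,

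$$\omega_k\le C\omega_j(1+j-k),\qquad|\omega_j-\omega_k|\le Ca_j\omega_j(1+j-k)^3.\tag{6.6}$$

Multiply (2.1) by $e_{k+L}$ and sum over the batches. By Lemma 6.3 and (A2),

$$e_NX(N)=-\sum_{j\le N}\omega_j\big(g_j-MX(j-1)\big)+O_1(Q_N)=-\sum_{j\le N}\omega_j\big(g_j-f(\vartheta_j)\big)+O_1(Q_N).$$

Replace $\omega_j$ by $\omega_{k(j)}$, and complete the last cycle. By (6.2), (6.6) and $E[\tau^3G]<\infty$, this costs $O_1(Q_N)$. By (6.3), the terms $P_k$ also contribute $O_1(Q_N)$. Therefore

$$e_NX(N)=-U_N^L+O_1(Q_N),\qquad U_N^L=\sum_{k\in\mathcal R,\,k<N}\omega_kY_k(\theta^L(k)),\tag{6.7}$$

and $U^L$ is an $(\mathcal F_N)$-martingale.

Let $y_N=\|U_N^L-U_N^{L'}\|_2$, which is nondecreasing in $N$. For $k\le N$, (6.7) gives $E|\theta^L(k)-\theta^{L'}(k)|\le C(y_N+Q_N)/e_k$. By (6.3) and Jensen's inequality,

$$y_N^2\le C(y_N+Q_N)^\mu\sum_{k<N}a_k^{1+\mu}e_k\,\omega_k^{1-\mu}\le C(y_N+Q_N)^\mu Q_N^{2-\mu}.$$

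Hence $y_N\le CQ_N$, which proves (2.2).

Let $U^0$ be defined as in (6.7) with $\theta^0$ in place of $\theta^L(k)$. Put $V_N=\sum_{k<N}\omega_k^2$. By (6.4), $V_N\sim a_Ne_N^2/(2M-\alpha)\to\infty$, and so $\max_{k\le N}\omega_k^2=o(V_N)$. Lemmas 6.2 and 6.3 give

$$E(U_N^L-U_N^0)^2\le C\sum_{k<N}\omega_k^2a_k^{\mu/2}=o(V_N).$$

The bracket of $U^0$ is $\Gamma E\tau\sum_{k\in\mathcal R,k<N}\omega_k^2$. Replacing $E\tau$ by $\tau_k$ changes it by a martingale of variance $o(V_N^2)$. By (6.2), (6.6) and $E\tau^5<\infty$, we have $\sum_{k\in\mathcal R,k<N}\tau_k\omega_k^2=V_N+o_1(V_N)$. Lindeberg's condition holds because the $Y_k(\theta^0)$ are identically distributed and square integrable. The martingale central limit theorem [13, Corollary 3.1] gives $U_N^0/\sqrt{V_N}\xrightarrow{d}\sqrt\Gamma\,\mathcal N$. With (6.7), this proves (2.3). □

**From now on, (A2)–(A7) hold and $a_j=1/(Mj)$.**

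**Lemma 6.4** *The derivatives $H'(s)$ and $\overline\eta'(\theta^0)$ exist. For rule $B$, $E[P_k\mid\mathcal F_k]=0$. For rule $L$,*

$$E[P_k\mid\mathcal F_k]=-a_kE\tau\,(\gamma_L+o(1)),$$

*where $o(1)$ is bounded and tends to zero as $k\to\infty$ and $X(k)\to0$.*

**Proof.** Let $\varrho\ge1$, and consider states with $w\le\varrho$ and $d\le C\varrho^p$. The bounds (6.1) hold with $\varrho+R_j$ in place of $R_j$, so Lemma 6.1 gives $|H|\le C\varrho^q$. Since ties have probability zero, $\eta$ is a.s. locally constant at any given $(\theta,w)$. Dominated convergence shows that $H$ is continuous.

Let $\theta<\theta'$, and split according to whether the $\theta'$-queue is still busy when the $\theta$-queue empties. With $\eta$ referring to the $\theta$-queue started from $s$,

$$\begin{aligned}H(\theta',s)-H(\theta,s)={}&E\sum_{j\le\eta}\big[g_j(\theta')-g_j(\theta)-f(\theta')+f(\theta)\big]\\&+E\sum_{j\le\eta}\int_{T_j(\theta)}^{T_j(\theta')}H\big(\theta',T_j(\theta')-t,D_j(\theta')\big)\psi(t)\,dt.\end{aligned}\tag{6.8}$$

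After division by $\theta'-\theta$, the two sums are dominated by $C\Lambda^*$ and $CR^{1+p+q}$, with $R$ increased by $\varrho$. Consequently,

$$|H(\theta',s)-H(\theta,s)|\le C\varrho^{\xi-q}|\theta'-\theta|.\tag{6.9}$$

Now let $\theta,\theta'\to\theta^0$ and $s\to s^*$. The divided sums converge a.s., by (A7), the local constancy of $\eta$ and the continuity of $H$. So the difference quotient of $H$ has a limit, which is $H'(s^*)$. Replacing each summand $g_j-f$ by $1$ gives the differentiability of $\overline\eta$ in the same way.

Since $H(\theta,0,0)=0$, the variables

$$g_j-f(\vartheta_j)+H(\vartheta_j,S_j)-H(\vartheta_j,S_{j-1})$$

are martingale differences. Their absolute sum over a cycle is at most $C\tau G$, so their sum has mean zero. The state is $(0,0)$ at both ends of the cycle. Therefore

$$E[P_k\mid\mathcal F_k]=E\Big[\sum_{j\le\tau}\big(H(\vartheta_{j+1},S_j)-H(\vartheta_j,S_j)\big)\,\Big|\,\mathcal F_k\Big].$$

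Rule $B$ moves only when $S_j=(0,0)$, so every term vanishes.

For rule $L$, (6.9) bounds the sum by $Ca_kGR^{\xi-q}\le Ca_kR^\xi$. Fix the inputs of the cycle, and let $k\to\infty$ and $X(k)\to0$. Almost surely, the states converge to those of the queue frozen at $\theta^0$, and the projection becomes inactive. The sum divided by $a_k$ then converges to

$$-\sum_{j\le\tau,\ L\mid j}H'(S_j)\sum_{l=0}^{L-1}g_{j-l}(\theta^0).$$

By the renewal-reward and ergodic theorems, this has mean $-\gamma_LE\tau$. Dominated convergence completes the proof. □

**Lemma 6.5** *As $\theta,\theta'\to\theta^0$,*

$$E(Y(\theta')-Y(\theta))^2=(cE\tau+o(1))|\theta'-\theta|.$$

**Proof.** Let $h=\theta'-\theta>0$. On cycles without a switch, the square is at most $C\min(G,h\Lambda^*)^2$. Its mean is $o(h)$, by dominated convergence with the bound $G\Lambda^*$.

If the first switch occurs at $j$, then $v_j\in[T_j(\theta),T_j(\theta'))$. Fix all the other inputs. Almost surely, as $\theta,\theta'\to\theta^0$, there is no earlier switch, and the probability of this interval divided by $h$ tends to $\psi(T_j(\theta^0))D_j(\theta^0)$.

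For $v_j$ in the interval, customer $j+1$ does not wait in the $\theta$-queue. In the $\theta'$-queue its waiting time tends to zero, but it inherits the derivative $D_j(\theta')$. The queue restarted at $j+1$ with parameter $\theta^0$ a.s. has no ties. So, uniformly over the interval,

$$Y(\theta')-Y(\theta)\longrightarrow D_j(\theta^0)\sum_iJ_t(T_i,\theta^0),$$

where the sum runs over the first BP of the restarted queue. That BP lies within the cycle, because the $\theta'$-queue remains busy throughout it. It is also independent of the first $j$ customers.

The $j$th contribution, divided by $h$, is dominated by $CI_{[j\le\tau]}R_j^p(G^{(j)})^2$. This is summable in mean, as in Lemma 6.2. The limit is therefore $E\sum_{j\le\tau}\psi(T_j)D_j^3$ times the second factor of $c$ in (3.1), which equals $cE\tau$. □

**Lemma 6.6** *Rule $B$ satisfies $E|X(j)|^{5/2}\le Cj^{-5/4}$ and $Eb_{n(j)}\le C/j$. Its projection corrections satisfy $\sum_nnE|\epsilon_n|<\infty$.*

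**Proof.** Write $X_n=\theta_n-\theta^0$. Given the past, the sum of the $g_j$ over BP number $n+1$ has mean $\overline\eta(\theta_n)f(\theta_n)$. It is dominated by an independent copy of $G$. Since $\overline\eta\ge1$ is continuous at $\theta^0$, the argument for (6.5) gives, for large $\kappa$,

$$E[\Psi(X_{n+1})\mid\text{past}]\le(1-2/n)\Psi(X_n)+Cn^{-5/2}.$$

Hence $E|X_n|^3\le Cn^{-3/2}$. The bound $|\epsilon_n|\le Cb_nG(|X_n|^3+b_n^2G^2)$ then gives the last claim.

Also, $\Psi(X_n)+C\sum_{i\ge n}i^{-5/2}$ is a nonnegative supermartingale. Its maximal inequality gives $P\{\sup_{n\ge m}|X_n|^3>t\}\le Cm^{-3/2}/t$. Thus $E\sup_{n\ge m}|X_n|^{5/2}\le Cm^{-5/4}$.

Every completed cycle contains a BP, and $E\tau^6<\infty$. By the Marcinkiewicz–Zygmund inequality, $P\{n(j)<j/(2E\tau)-1\}\le Cj^{-3}$. The first two claims follow. □

We now use unweighted martingales. Redefine $U_N^A=\sum_{k\in\mathcal R,\,1\le k<N}Y_k(\theta^A(k))$, and let $U^0$ be the same sum at $\theta^0$.

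**Lemma 6.7** *For every rule $A$, including $B$,*

$$M^2NX(N)=-MU_N^A+\Big(\gamma_A-\frac{f''(\theta^0)\Gamma}{2M}\Big)\log N+o_1(\log N).\tag{6.10}$$

*Moreover, $\sqrt NX(N)\xrightarrow{d}\sqrt\Gamma\,\mathcal N/M$, and $\sqrt NX(N)$ is asymptotically independent of $\mathcal F_i$ whenever $i=o(N)$.*

**Proof.** (i) *An exact summation.* For rule $L$ and $k\ge L$, (2.1) reads

$$kX(k+L)-(k-L)X(k)=-\frac1M\sum_{j=k+1}^{k+L}(g_j-MX(k))+k\epsilon_k .$$

For rule $B$, write $\overline\eta=\overline\eta(\theta^0)$, and let $\eta_{n+1}$ be the size of BP number $n+1$. For $n\ge1$,

$$\overline\eta\,[nX_{n+1}-(n-1)X_n]=-\frac1M\sum_{j\in\text{BP }n+1}(g_j-MX_n)-(\eta_{n+1}-\overline\eta)X_n+\overline\eta n\epsilon_n .$$

Let $\sum'$ run over the BPs whose first customer has index at most $N$. Put $\Upsilon_N=\sum'(\eta_{n+1}-\overline\eta)X_n$ for rule $B$, and $\Upsilon_N=0$ for rule $L$.

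Up to the last cycle, $N-\overline\eta n(N)$ equals $\sum'(\eta_{n+1}-\overline\eta)$. This is a martingale of variance $O(N)$ plus a term bounded by $C\sum_{j<N}|X(j)|$. So $\|N-\overline\eta n(N)\|_2\le C\sqrt N$, and $(N-\overline\eta n(N))X(N)=O_1(1)$.

Sum the two recursions, using Lemmas 6.3 and 6.6 for the projections and (6.2) for the last cycle. For all rules we obtain

$$MNX(N)=-U_N^A-\sum_{k\in\mathcal R,\,k<N}P_k-\sum_{j<N}\big[f(\theta^0+X(j))-MX(j)\big]-M\Upsilon_N+O_1(1).\tag{6.11}$$

Centering $\eta_{n+1}$ at $\overline\eta(\theta_n)$ splits $\Upsilon_N$ into a martingale of variance $O(\log N)$ and a term bounded by $C\sum_{j<N}X(j)^2$. The three middle terms of (6.11) are therefore $O_1(\log N)$.

(ii) *The Gaussian limit.* By (6.3), $E(U_N^A-U_N^0)^2\le C\sqrt N$. Hence $M\sqrt NX(N)=-U_N^0/\sqrt N+o_P(1)$.

Let $i=o(N)$. By the law of large numbers and Kolmogorov's inequality, $U_N^0$ differs by $o_P(\sqrt N)$ from the sum of $Y_k(\theta^0)$ over the first $\lfloor N/E\tau\rfloor$ cycles starting at or after $i$. This is an i.i.d. sum, independent of $\mathcal F_i$. The second assertion of the lemma follows.

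(iii) *A logarithmic average.* Let $\varphi$ be bounded and continuous. By (ii), the covariance of $\varphi(\sqrt iX(i))$ and $\varphi(\sqrt jX(j))$ tends to zero when $i\to\infty$ and $j/i\to\infty$. So $(\log N)^{-1}\sum_{1\le j<N}\varphi(\sqrt jX(j))/j$ converges in $L^2$ to $E\varphi(\sqrt\Gamma\mathcal N/M)$. The variables $jX(j)^2$ are uniformly integrable, by Lemmas 6.3 and 6.6. Therefore

$$\sum_{j<N}X(j)^2=\frac\Gamma{M^2}\log N+o_1(\log N).\tag{6.12}$$

Uniform integrability also shows that $\sum_{j<N}o(X(j)^2)=o_1(\log N)$. So the sum involving $f$ in (6.11) equals $f''(\theta^0)\Gamma\log N/(2M^2)+o_1(\log N)$.

For rule $B$, the splitting in (i) gives $\Upsilon_N=\overline\eta'(\theta^0)\sum'X_n^2+o_1(\log N)$. Moreover,

$$\overline\eta\sum{}'X_n^2=\sum{}'\eta_{n+1}X_n^2+O_1(1)=\sum_{j<N}X(j)^2+O_1(1).$$

In the first step, the error is a martingale of variance at most $C\sum_jEX(j)^4$ plus a term bounded by $C\sum_j|X(j)|^3$, and both series have finite mean. By (6.12), $M^2\Upsilon_N=-\gamma_B\log N+o_1(\log N)$.

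(iv) *The feedback term.* Split $P_k$ according to whether $G\le K$, and center both parts conditionally on $\mathcal F_k$. We use $|P_k|\le2G$, (6.3) and Lemma 6.6. The first parts sum to a martingale of variance at most $CK\log N$. The second parts have total absolute mean at most $C\zeta(K)\log N$. Letting $N\to\infty$ and then $K\to\infty$ gives

$$\sum_{k\in\mathcal R,\,k<N}\big(P_k-E[P_k\mid\mathcal F_k]\big)=o_1(\log N).$$

Replacing $E\tau$ by $\tau_k$ shows that $\sum_{k\in\mathcal R,\,1\le k<N}E\tau/k=\log N+O_1(1)$. By Lemma 6.4, $\sum P_k$ is therefore $-\gamma_L\log N/M+o_1(\log N)$ for rule $L$, and $o_1(\log N)$ for rule $B$.

Substituting (iii) and (iv) in (6.11) proves (6.10). □

**Proof of Theorems 3.1 and 4.1.** We use the following case of [8, Chapter 7, Theorem 4.1]. Let $Z^N(t)=\delta t+m^N(t)$, where $m^N$ are square-integrable vector martingales starting at zero. Let $\Sigma$ be a continuous matrix function such that the martingale problem with drift $\delta$ and diffusion matrix $\Sigma$ is well posed. Suppose that, on every bounded interval:

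- the largest jump of $m^N$ tends to zero in $L^2$;
- the largest jump of $\langle m^N\rangle$ tends to zero in $L^1$;
- $\langle m^N\rangle(t)-\int_0^t\Sigma(Z^N(s))\,ds\to0$ uniformly, in probability.

Then $Z^N$ converges weakly to the corresponding diffusion started at zero.

(i) *Two rules.* Let $\delta=\gamma_A-\gamma_{A'}\ge0$. Put

$$\Delta_k=\theta^A(k)-\theta^{A'}(k),\qquad m_k=-M(U_k^A-U_k^{A'}),\qquad z_k=m_k+\delta\log k .$$

Lemma 6.7 gives

$$M^2k\Delta_k=z_k+o_1(\log k).\tag{6.13}$$

By (6.3) and (6.13),
$$\|m_n\|_2^2\le C\sum_{k<n}E|\Delta_k|\le C(\|m_n\|_2+\log n)\log n .$$
Hence, for $k\ge2$,

$$\|z_k\|_2\le C\log k,\qquad E|\Delta_k|\le C(\log k)/k.\tag{6.14}$$

Set $m^N(t)=m_{\lfloor N^t\rfloor}/\log N$ and $Z^N(t)=\delta t+m^N(t)$, and fix a horizon $t^*$. The jumps of $\langle m^N\rangle$ are at most $C/\log^2N$. By (6.3) and (6.14), the largest squared jump of $m^N$ on $[0,t^*]$ has mean at most $CK^2/\log^2N+C\zeta(K)$, for every $K$. Both jump conditions follow.

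By Lemma 6.5, (6.13) and (6.14), uniformly in $n\le N^{t^*}$,

$$\langle m\rangle_n=cE\tau\sum_{k\in\mathcal R,\,1\le k<n}\frac{|z_k|}k+o_P(\log^2N).$$

Here the factor $o(1)$ of Lemma 6.5 is harmless. It is bounded and tends to zero in probability, while $z_k/\log k$ is bounded in $L^2$.

Replacing $E\tau$ by $\tau_k$ adds an $L^2$-bounded martingale. For $k\le j<k+\tau_k$, we have $|z_j-z_k|\le CG$ and $|1/j-1/k|\le\tau_k/k^2$. So replacing $\tau_k|z_k|/k$ by $\sum_j|z_j|/j$ costs $O_1(\log N)$ in total. The incomplete last cycle costs at most $\sup_k\tau_k|z_k|/k$, which is in $L^2$ by (6.14). The change of variable $s=\log j/\log N$ now gives

$$\sup_{t\le t^*}\Big|\langle m^N\rangle(t)-c\int_0^t|Z^N(s)|\,ds\Big|\xrightarrow{P}0.\tag{6.15}$$

The equation

$$dZ=\delta\,dt+\sqrt{c|Z|}\,d\mathsf W,\qquad Z(0)=0,\tag{6.16}$$

with $\mathsf W$ a Brownian motion, has a pathwise unique strong solution. For $c>0$, it is $c/4$ times a squared Bessel process of dimension $4\delta/c$ [18, Sections IX.3 and XI.1]. Thus $Z\ge0$ and $Z(1)\sim\mathcal G(\delta)$, and this also holds when $c=0$. We conclude that $Z^N$ converges weakly to $Z$.

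(ii) *Several rules.* Let $Z_i^N$ and $m_i^N$ correspond to the pair $(A_i,A_{i-1})$. For $i\le j$, the pair $(A_j,A_{i-1})$ corresponds to $Z_i^N+\dots+Z_j^N$. All these processes have nonnegative limits by (i), so the absolute values in (6.15) may be removed. It follows that

$$\langle m_i^N+\dots+m_j^N\rangle-\langle m_i^N\rangle-\dots-\langle m_j^N\rangle\xrightarrow{P}0$$

uniformly on $[0,t^*]$. Induction on $j-i$ gives $\langle m_i^N,m_j^N\rangle\xrightarrow{P}0$ for $i\ne j$.

Apply the cited theorem with $\Sigma(z)=\operatorname{diag}(c|z_1|,\dots,c|z_r|)$. Each coordinate of this diffusion is the strong solution of an equation (6.16), and the driving Brownian motions are independent. So the problem is well posed and the coordinates are independent. Evaluating at $t=1$ and using (6.13) gives the joint limit $(Z_1,\dots,Z_r)$.

(iii) *Independence from the Gaussian limit.* Let $i=\lfloor N/\log N\rfloor$. For each pair of rules, (6.3) and (6.14) give $E(m_N-m_i)^2\le C\log N\log\log N$. The normalized gaps therefore differ by $o_P(1)$ from $\mathcal F_i$-measurable variables. The last assertion of Lemma 6.7 completes the proof. □
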